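\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\bf Data-Driven Reflection Control with Optimal Regret:\\ Brownian and L\'evy Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic cost of learning an optimal reflection control. For a Brownian input with unknown drift and volatility, Pang, Yao and Yin (2026) obtained $O(\log T)$ regret, given a prior lower bound on the parameter that determines the policy. We allow the input to be a L\'evy process with no negative jumps whose entire triplet is unknown, and we use no prior bound. Under moment and nondegeneracy conditions, an empirical plug-in algorithm has regret $(\kappa+o(1))\log T$ with an explicit constant $\kappa$. A matching lower bound holds for all policies, including those that do not reflect. In the Brownian model, every policy has $\liminf R(x,T)/\log T\ge\kappa$ for almost every drift, and the two adaptive algorithms of Pang, Yao and Yin exceed the optimum by the exact factors $4/\log2$ and $2/\log 2$. The proofs rest on an identity that charges each unit of control the stationary cost of the level at which it is exerted. We combine it with a perturbation expansion of the Pollaczek--Khinchine formula for the upper bound, and with a truncated van Trees inequality for the lower bound.
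\end{abstract}

\section{Introduction}\label{sec:1}
Reflection is the basic control rule for a production-inventory system with limited capacity: produce at full speed until the stock reaches a target, and then idle just enough to keep it from rising further. The best target depends on the law of demand. When this law is unknown, the target has to be learned while the system runs. The regret $R(x,T)$ is the extra cost paid up to time $T$, from initial state $x$, relative to a controller who knows the law.

\citet{PYY} studied this problem when the net demand is a Brownian motion with unknown drift $\theta<0$ and volatility $\sigma$. Their adaptive-updating algorithms, AU and AU-FH, have $O(\log T)$ regret. Both need a known lower bound $\underline\gamma$ on $\gamma=-2\theta/\sigma^2$, and the holding cost must be $O(e^{bz})$ with $b<\underline\gamma/2$. Their theorem leaves open whether logarithmic regret is necessary, what the best constant is, and whether the rate depends on having a parametric model. We answer these three questions.

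Our input is a L\'evy process with no negative jumps. This class contains Brownian motion, the net input of the $M/G/1$ make-to-stock queue, and sums of the two. The drift, the volatility and the jump measure are all unknown. The empirical plug-in (EP) algorithm (Algorithm~\ref{alg:1}) inserts their empirical versions into the Pollaczek--Khinchine formula and minimizes the resulting stationary cost.

The contributions are the following. First, EP has regret $(\kappa+o(1))\log T$, where $\kappa$ is given in \eqref{eq:kappa} (Theorem~\ref{thm:upper}). It uses no prior bound, and for linear holding and backlog costs it needs only slightly more than two moments of demand. Second, $\kappa$ is optimal among all policies. This holds in the local minimax sense, and also at almost every point of a short segment of models through the true one (Theorem~\ref{thm:lower}). Third, in the Brownian model these results hold whenever $b<\gamma$, and the regrets of AU and AU-FH are asymptotically $4/\log2\approx5.77$ and $2/\log2\approx2.89$ times the optimum (Theorem~\ref{thm:BM}).

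The analysis begins with a regret decomposition that applies to any control. Index the control by its cumulative amount $y$, and let $\rho_y$ be the state at which the $y$-th unit is exerted. Up to boundary terms, the regret is the integral over $y$ of the excess stationary cost of the level $\rho_y$, divided by $|\theta|$ (Proposition~\ref{prop:identity}). For reflection policies this makes the transient regret $o(\log T)$ without any mixing estimate (Proposition~\ref{prop:transient}). A bound of constant size for each update would be too weak, since it is at least of the order of the main term.

The learning regret is governed by the error of the plug-in level. We expand the stationary law in a weighted algebra of measures. The leading term of the error is a L\'evy martingale whose variance can be computed exactly (Proposition~\ref{prop:learning}).

For the lower bound, the difficulty is that a general policy need not have a reflection level, so there is no evident estimator to which an information inequality applies. The decomposition supplies one. The location $\rho_y$ estimates the optimal level, and it is essentially determined by the data up to time $y/|\theta|$. We bound its risk on each time scale and then use the near-orthogonality of different scales (Proposition~\ref{prop:lower}).

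\subsection{Literature Review}\label{sec:1.1}
\citet{YYY} proved that reflection is optimal in the Brownian model with known parameters. The closest work to ours is \citet{PYY}. From it we take the learning problem, the comparison of moving and fixed boundaries, and the division of regret into transient and learning parts.

Several papers bound the regret in other ergodic control problems in continuous time. \citet{ACKLP} obtain $O(\log T)$ for drift control of a Brownian motion, and \citet{CSST} obtain $O(\log^2T)$ in a market-making model. Both models are parametric. \citet{CST} treat singular and impulse control problems for diffusions and L\'evy processes nonparametrically, with rates of power type. \citet{Lee} computes the constant in front of $\log T$ for particular band policies in parametric trading models, and shows that the correction for changing a band is of second order. Our Proposition~\ref{prop:transient} is of a similar kind. The constants in that work belong to the policies studied, whereas $\kappa$ is optimal over all policies. In discrete time, logarithmic upper and lower bounds are known for the repeated newsvendor problem, in which no state is carried between periods \citep{BM}.

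Our tools also have precedents. The identity behind Proposition~\ref{prop:identity} is an integrated form of the martingale of \citet{KW}, which underlies workload decompositions for queues with vacations; see also \citet{KB}. Indexing a monotone control by its passage times is familiar from the link between singular control and optimal stopping \citep{KS}. Plug-in estimation of renewal and queueing functionals through Banach algebras goes back to \citet{GP} and \citet{Pitts}, and \citet{IS} estimate scale functions of L\'evy processes. The lower bound adapts the proof of the van Trees inequality in \citet{GL}. Its almost-everywhere form is modeled on the coding theorem of \citet{Ris}.

\subsection{Organization}\label{sec:1.2}
Section~\ref{sec:2} states the model, the algorithm and the theorems. Section~\ref{sec:3} derives the regret decomposition. Sections~\ref{sec:4} and~\ref{sec:5} treat the transient and learning regret, and Section~\ref{sec:6} deduces the theorems. Section~\ref{sec:7} evaluates $\kappa$ in examples, and Section~\ref{sec:8} lists open questions. Technical lemmas are proved in the appendices.

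\section{Model and Main Results}\label{sec:2}
\subsection{Model}\label{sec:2.1}
The net input is
\[
X(t)=\theta t+\sigma B(t)+\int_0^t\!\!\int_0^\infty y\,\widetilde N(\mathrm du,\mathrm dy),
\]
where $B$ is a standard Brownian motion, $\sigma\ge0$, and $\widetilde N$ is an independent compensated Poisson random measure with intensity $\mathrm du\,\nu(\mathrm dy)$ and $\int y^2\nu(\mathrm dy)<\infty$. We call $(\theta,\sigma,\nu)$ the triplet and put
\[
\mu:=-\theta,\qquad \bar\nu(u):=\nu((u,\infty)),\qquad M:=\sup_{t\ge0}X(t).
\]
The model of \citet{PYY} is the case $\nu=0$.

An admissible control $Y$ is adapted, nondecreasing and right-continuous, with $Y(0-)=0$. The filtration $(\mathcal F_t)$ is right-continuous and is generated by $X$ and an independent random seed. The state is
\[
Z(t)=x+X(t)+Y(t),\qquad x\in\R .
\]
The controller sees $Z$ and knows its own actions, and hence sees $X$. A \emph{policy} is a rule that produces an admissible control from these observations without reference to the triplet. Cost accrues at a known rate $h(Z(t))$.

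To describe growth, fix one of the following pairs of weights on $[0,\infty)$:
\[
\big(w(z),\bar w(z)\big)=\big((1+z)^p,(1+z)^{p+1}\big),\ p\ge0,
\qquad\text{or}\qquad
w(z)=\bar w(z)=e^{bz},\ b>0 .
\]
Set $w=\bar w=1$ on $(-\infty,0)$. Both weights are nondecreasing and submultiplicative. The algorithm does not use them. The letter $c$ denotes a finite constant that may change from line to line and does not depend on time.

\begin{assumption}\label{ass:h}
The function $h:\R\to[0,\infty)$ is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $h(z+1)-h(z)\le c\,w(z)$ for $z\ge0$.
\end{assumption}

\begin{assumption}\label{ass:X}
\begin{enumerate}[$(i)$]
\item $\theta<0$ and $\int_0^1\bar\nu(u)^{1/2}\dd u<\infty$.
\item $\int_1^\infty\bar w^{q_0}\dd\nu<\infty$ for some $q_0>2$.
\item $\E\bar w(M)<\infty$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:h} gives $h\le c\bar w$ on $[0,\infty)$. The integral in Assumption~\ref{ass:X}$(i)$ is finite whenever $\int_0^1y^a\nu(\mathrm dy)<\infty$ for some $a<2$. For polynomial weights, $(iii)$ follows from $(ii)$, by the classical fact that $\E M^a<\infty$ if $\int_1^\infty y^{a+1}\nu(\mathrm dy)<\infty$. For Brownian input and exponential weights, $(iii)$ says that $b<\gamma$.

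\subsection{Optimal Reflection Control under Full Information}\label{sec:2.2}
Reflection at level $r$ is given by
\[
Y_r(t)=\sup_{u\le t}\,(r-x-X(u))^+,\qquad Z_r=x+X+Y_r .
\]
Let $\pi$ be the law of $M$ and $F$ its distribution function. We use three standard facts; see \citet[Chapters VI and VII]{Ber} or \citet[Chapters 3 and 8]{Kyp}.

\begin{lemma}\label{lem:facts}
For every triplet with $\theta<0$ the following hold.
\begin{enumerate}[$(i)$]
\item (Pollaczek--Khinchine formula.) For $\operatorname{Re}a\ge0$,
\begin{equation}\label{eq:PK}
\int e^{-au}\pi(\mathrm du)=\frac{\mu}{\mu+\phi(a)},\qquad
\phi(a):=\frac{\sigma^2a}{2}+\int_0^\infty(1-e^{-au})\bar\nu(u)\dd u .
\end{equation}
\item (Excursion representation.) For $u>0$, $F(u)=\exp(-\int_u^\infty\lambda(v)\dd v)>0$, where $\lambda$ is finite, nonnegative, nonincreasing and right-continuous on $(0,\infty)$.
\item (Duality.) $W(t):=X(t)-\inf_{u\le t}X(u)$ has the law of $\sup_{u\le t}X(u)$.
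\end{enumerate}
\end{lemma}

For a signed measure $m$ on $[0,\infty)$, write $mf(z):=\int f(z+u)\,m(\mathrm du)$. Define
\[
C(r):=\pi h(r)=\E h(r+M),\qquad D(r):=\pi C(r)=\E h(r+M+M'),
\]
where $M'$ is an independent copy of $M$. Thus $C(r)$ is the stationary cost of reflection at $r$. Let $\mathcal G$ be the class of Borel functions $g$ that are continuous at Lebesgue-almost every point and satisfy $\sup_{z\ge-k}|g(z)|/w(z)<\infty$ for every $k$.

\begin{assumption}\label{ass:C}
\begin{enumerate}[$(i)$]
\item $C$ is locally absolutely continuous, with a derivative $C'\in\mathcal G$.
\item $C$ has a unique minimizer $r^*$. It satisfies $r^*<0$ and $C^*:=C(r^*)<h(-\infty)$.
\item $C'$ is continuously differentiable near $r^*$, and $J:=C''(r^*)>0$.
\end{enumerate}
\end{assumption}

The hypotheses of \citet{PYY} imply all three assumptions (Lemma~\ref{lem:BM}). Section~\ref{sec:7} gives examples with jumps. The regret of a control is
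\[
R(x,T):=\E\int_0^T\big(h(Z(t))-h(Z_{r^*}(t))\big)\dd t .
\]
We show in Section~\ref{sec:3} that $R(x,T)\ge-c$ for every admissible control. The benchmark $Y_{r^*}$ is therefore optimal under full information, up to a constant, on every horizon.

\subsection{Data-Driven Adaptive Reflection Control}\label{sec:2.3}
The empirical triplet at time $t$ is
\begin{equation}\label{eq:emp}
\hat\theta_t=\frac{X(t)}t,\qquad
\hat\sigma_t^2=\frac1t\Big([X](t)-\sum_{u\le t}\Delta X(u)^2\Big),\qquad
\hat\nu_t=\frac1t\sum_{u\le t,\ \Delta X(u)>0}\delta_{\Delta X(u)} .
\end{equation}
Since the path is observed continuously, $\hat\sigma_t=\sigma$ almost surely. If $\hat\theta_t<0$, let $\hat\pi_t$ be the law that \eqref{eq:PK} assigns to this triplet, and put $\hat C_t:=\hat\pi_th$.

A growing search window replaces the prior bound. Put $H(k):=(1+k)(1+h(-k))$ for $k\ge0$, and choose any positive nondecreasing function $K$ with
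\begin{equation}\label{eq:K}
K(t)\to\infty,\qquad H(K(t))=o(\log t).
\end{equation}
Such a function can be chosen from $h$ alone. If $\hat\theta_t<0$ and $\hat C_t(0)<\infty$, then $\hat C_t$ is continuous on $[-K(t),0]$, and we let $\hat r(t)$ be its smallest minimizer there. Otherwise we set $\hat r(t)=0$.

\begin{algorithm}[htbp]
\caption{Empirical plug-in (EP) algorithm}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $\tau_k=k^2$ for $k\ge0$. Reflect at level $0$ on $[0,\tau_1)$.
\FOR{$k=1,2,\ldots$}
\STATE At time $\tau_k$, compute \eqref{eq:emp} from $X=Z-x-Y$, and then $r_k:=\hat r(\tau_k)$.
\STATE Raise the state to $r_k$ if it is below $r_k$. Reflect at $r_k$ on $[\tau_k,\tau_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The regret constant is
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\Sigma}{2\mu^2J},\qquad
\Sigma:=\sigma^2D'(r^*)^2+\int_0^\infty\big(D(r^*+y)-D(r^*)\big)^2\nu(\mathrm dy).
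\end{equation}
Here $D'=\pi C'$. Hence $|D(r^*+y)-D(r^*)|\le c\,(y\wedge1)\bar w(y)$, and $\Sigma$ is finite.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:h}--\ref{ass:C}, for every $x\in\R$,
\[
\lim_{T\to\infty}\frac{R^{\mathrm{EP}}(x,T)}{\log T}=\kappa .
\]
\end{theorem}

A lower bound cannot hold at a single triplet, because a policy may guess $r^*$. The next theorem shows that it holds on arbitrarily short segments of triplets.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:h}--\ref{ass:C} hold and $\kappa>0$, and let $\epsilon>0$. There are a number $\dot\theta$ and a bounded function $\chi$ such that the following statements hold for all sufficiently small $s_0>0$. Here $R_s$ is the regret under the triplet $(\theta+s\dot\theta,\ \sigma,\ (1+s\chi)\nu)$.
\begin{enumerate}[$(i)$]
\item For every policy, $\liminf_{T\to\infty}R_s(x,T)/\log T\ge\kappa-\epsilon$ for almost every $s\in[-s_0,s_0]$.
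\item Even if the policy may depend on $T$,
\[
\liminf_{T\to\infty}\frac1{\log T}\ \inf_{\text{policies}}\ \sup_{|s|\le s_0}R_s(x,T)\ge\kappa-\epsilon .
\]
\item For every $s\in[-s_0,s_0]$, $\limsup_{T\to\infty}R_s^{\mathrm{EP}}(x,T)/\log T\le\kappa+\epsilon$.
\end{enumerate}
\end{theorem}

If $\kappa=0$, the bound $R\ge-c$ already matches Theorem~\ref{thm:upper}.

For Brownian input, $\pi$ is exponential with rate $\gamma=2\mu/\sigma^2$, and we write $r^*=r(\gamma)$. We recall the two algorithms of \citet{PYY}. Both start at level $0$ and update at the times $2^k-1$. At an update they compute the time average $\bar U$ of the distance from the state to the level in force, and move to the level $r(\bar U^{-1}\vee\underline\gamma)$. AU averages over the last interval, and AU-FH over the whole past.

\begin{theorem}\label{thm:BM}
Let $\nu=0$ and $\sigma>0$. Let $h\ge0$ be continuous, strictly increasing on $[0,\infty)$, and continuously differentiable with $h'<0$ on $(-\infty,0)$. Suppose that $h(-\infty)=\infty$ and that $h(z)=O(e^{bz})$ as $z\to\infty$, where $0<b<\gamma$.
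\begin{enumerate}[$(i)$]
\item $R^{\mathrm{EP}}(x,T)/\log T\to\kappa(\theta,\sigma)=2\gamma\,|h'(r^*)|\,r'(\gamma)^2/\sigma^2>0$.
\item For every $\sigma$ and every policy,
\[
\liminf_{T\to\infty}\frac{R(x,T)}{\log T}\ge\kappa(\theta,\sigma)\qquad\text{for almost every }\theta<-b\sigma^2/2 .
\]
\item If $2b<\underline\gamma<\gamma$ and $x\ge0$, then
\[
\frac{R^{\mathrm{AU}}(x,T)}{\log T}\to\frac{4}{\log2}\,\kappa(\theta,\sigma),\qquad
\frac{R^{\mathrm{AU\text{-}FH}}(x,T)}{\log T}\to\frac{2}{\log2}\,\kappa(\theta,\sigma).
\]
\end{enumerate}
\end{theorem}

\section{Sample-Path Construction and Regret Decomposition}\label{sec:3}
Put
\[
\ell(z):=C(z)-C^*\ge0,\qquad V(z):=\frac1\mu\int_{r^*}^z\ell(u)\dd u .
\]
The function $V$ is nondecreasing. From here through Section~\ref{sec:5.3}, we use Assumption~\ref{ass:C}$(iii)$ only through the following consequence. There are $0<J_-\le J_+$ and a compact interval $I\subset(-\infty,0)$, with $r^*$ in its interior $I^\circ$, such that
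\begin{equation}\label{eq:slope}
J_-\le\frac{C'(r_2)-C'(r_1)}{r_2-r_1}\le J_+\qquad\text{for }r_1<r_2\text{ in }I .
\end{equation}
Then $C'(r^*)=0$ and $C'(r)^2/2=\int_{r^*}^rC'C''$ on $I$. Therefore
\begin{equation}\label{eq:PL}
\frac{C'(r)^2}{2J_+}\le\ell(r)\le\frac{C'(r)^2}{2J_-},\qquad r\in I .
\end{equation}
Moreover $\inf_{r\notin I^\circ}\ell(r)>0$. Indeed, $C$ is continuous, it is nondecreasing on $[0,\infty)$, and $\liminf_{r\to-\infty}C(r)\ge h(-\infty)>C^*$.

\subsection{General Controls}\label{sec:3.1}
For an admissible control $Y$, define
\[
\varsigma_y:=\inf\{t:Y(t)>y\},\qquad \rho_y:=x+X(\varsigma_y)+y,\qquad
\Xi(T):=\frac1\mu\,\E\int_0^{Y(T)}\ell(\rho_y)\dd y .
\]
The $y$-th unit of control is exerted at time $\varsigma_y$ and at state $\rho_y$. Replacing $Y$ by $Y\wedge Y_0$ replaces $Z$ by $Z\wedge Z_0$. This does not increase the cost, because $Z_0\ge0$. It is therefore enough to study controls with $Y\le Y_0$. The next lemma is proved in Appendix~\ref{app:A}.

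\begin{lemma}\label{lem:moments}
We have $\sup_t\E\bar w(Z_0(t))\le\bar w(x)\E\bar w(M)$, and $\E\sup_{t\le T}\bar w(Z_0(t))^2<\infty$ for each $T$. For all $k,T\ge0$,
\[
0\le\E\big[V(Z_0(T))-V(Z_{-k}(T))\big]\le cH(k),
\]
where $c$ depends only on $h$, $x$ and upper bounds for $1/\mu$ and $\E\bar w(M)$.
\end{lemma}

\begin{proposition}[Regret decomposition]\label{prop:identity}
Let $Y$ be admissible, with $Y\le Y_0$ on $[0,T]$.
\begin{enumerate}[$(i)$]
\item $R(x,T)\ge\Xi(T)-c$, where $c$ depends only on $h$, $x$ and upper bounds for $|r^*|$, $1/\mu$ and $\E\bar w(M)$.
\item If also $Y\ge Y_{-k}$ on $[0,T]$ for some $k\ge0$, then $R(x,T)\le\Xi(T)+cH(k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $n>|x|$ and let $\zeta:=T\wedge\inf\{t:Z(t)<-n\}$. Since $Z$ has no negative jumps, $Z\ge-n$ on $[0,\zeta]$. For $f\in C_c^\infty(\R)$ put $U_f(z):=\mu^{-1}\int_{-n}^z\pi f$. The generator of $X$ applied to $U_f$ is
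\[
-\mu U_f'(z)+\frac{\sigma^2}2U_f''(z)+\int_0^\infty\big(U_f'(z+u)-U_f'(z)\big)\bar\nu(u)\dd u .
\]
As an operator on $U_f'$, this multiplies $e^{-az}$ by $-(\mu+\phi(a))$. By \eqref{eq:PK} and Fourier inversion, the expression equals $-f(z)$.

Apply It\^o's formula to $U_f(Z)$. At a common jump time, apply the jump of $X$ first. By Lebesgue's change of variables, the terms due to the control are
\[
\int_0^\zeta U_f'(Z)\dd Y^c+\sum_{0\le t\le\zeta}\big[U_f(Z(t))-U_f(Z(t)-\Delta Y(t))\big]=\int_0^{Y(\zeta)}U_f'(\rho_y)\dd y ,
\]
where $Y^c$ is the continuous part of $Y$. The martingale terms are square integrable because $U_f'$ is bounded. Hence
\begin{equation}\label{eq:occ}
\E\int_0^\zeta f(Z(t))\dd t+\E U_f(Z(\zeta))=U_f(x)+\frac1\mu\,\E\int_0^{Y(\zeta)}\pi f(\rho_y)\dd y .
\end{equation}
Each of the four terms is the integral of $f$ against a finite positive measure. So \eqref{eq:occ} holds for all Borel $f\ge0$. For $f=h$ the left side is finite by Lemma~\ref{lem:moments}, since $h+U_h\le c_n\bar w^2$ on $[-n,\infty)$. Subtracting the identity for $f\equiv C^*$ gives
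\begin{equation}\label{eq:id}
\E\int_0^\zeta\big(h(Z(t))-C^*\big)\dd t=V(x)-\E V(Z(\zeta))+\frac1\mu\,\E\int_0^{Y(\zeta)}\ell(\rho_y)\dd y .
\end{equation}

For the control $Y_{r^*}$ and large $n$ we have $\zeta=T$, and $\rho_y=r^*$ after the initial jump. Thus
\begin{equation}\label{eq:bench}
\E\int_0^T\big(h(Z_{r^*}(t))-C^*\big)\dd t=V(x\vee r^*)-\E V(Z_{r^*}(T)).
\end{equation}
In case $(ii)$ we also have $\zeta=T$ for large $n$. Subtracting \eqref{eq:bench} from \eqref{eq:id} gives $R(x,T)\le\Xi(T)+\E[V(Z_0(T))-V(Z_{-k}(T))]$, and Lemma~\ref{lem:moments} applies.

For $(i)$, use $V(Z(\zeta))\le V(Z_0(\zeta))$ in \eqref{eq:id} and let $n\to\infty$. Almost surely $\zeta=T$ for large $n$. Monotone convergence applies to the two integrals, and dominated convergence applies to $V(Z_0(\zeta))$. We obtain
\[
R(x,T)\ge\Xi(T)-\big[V(x\vee r^*)-V(x)\big]-\E\big[V(Z_0(T))-V(Z_{r^*}(T))\big].
\]
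Lemma~\ref{lem:moments} with $k=|r^*|$ completes the proof.
\end{proof}

\subsection{Piecewise-Constant Reflection Levels}\label{sec:3.2}
Let $0=\tau_0<\tau_1<\cdots$ be deterministic, with $\Delta\tau_k:=\tau_{k+1}-\tau_k$. Let $r_0=0$, and let $r_k\in[-K(\tau_k),0]$ be $\mathcal F_{\tau_k}$-measurable. Reflection at these levels is the control
\begin{equation}\label{eq:moving}
Y(t)=\sup_{u\le t}\Big(\sum_kr_k\one_{[\tau_k,\tau_{k+1})}(u)-x-X(u)\Big)^+ .
\end{equation}
EP has this form. So do AU and AU-FH, whose levels are bounded. The formula shows that $Y_{-K(T)}\le Y\le Y_0$ on $[0,T]$. Proposition~\ref{prop:identity} and \eqref{eq:K} then give
\begin{equation}\label{eq:RXi}
R(x,T)=\Xi(T)+o(\log T).
\end{equation}
We call
\[
R_{\mathrm L}(T):=\sum_{k\ge1:\ \tau_{k+1}\le T}\Delta\tau_k\,\E\ell(r_k)
\]
the learning regret, and $R(x,T)-R_{\mathrm L}(T)$ the transient regret.

\section{Transient Regret Analysis}\label{sec:4}
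A change of level alters the amount of control by a quantity of constant order. That control is exerted near $r^*$, where $\ell$ is small. This is why frequent updates are affordable.

\begin{proposition}[Transient regret bound]\label{prop:transient}
Consider \eqref{eq:moving} with $\Delta\tau_k\to\infty$ and $\tau_{k+1}\le c\tau_k$ for $k\ge1$. Put $d_k:=|r_k-r^*|\wedge1$, and suppose that $\E d_k^{\,q}\le c\tau_k^{-q/2}$ for some $q>2$. Then $R(x,T)-R_{\mathrm L}(T)=o(\log T)$.
\end{proposition}

\begin{proof}
By \eqref{eq:slope} and the bound $C\le h(-k)+c$ on $[-k,0]$,
\[
\ell(r_k)+|V(r_k)|\le c\,d_k^2+cH(K(\tau_k))\one_{\{d_k=1\}} .
\]
After multiplication by $\tau_k$, the first term is bounded in $L^{q/2}$ and the second tends to $0$ in $L^1$. So the variables $\tau_k(\ell(r_k)+|V(r_k)|)$ are uniformly integrable.

We compute the contribution of $[\tau_k,\tau_{k+1})$ to $\Xi$ for $k\ge2$. Almost surely $X$ does not jump at $\tau_k$. If $Y$ jumps there, it moves the state from a point at or above $r_{k-1}$ to $r_k$. The contribution of this jump lies between $0$ and
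\[
\E|V(r_k)|+\E|V(r_{k-1})|=O(1/\tau_k)=o(\Delta\tau_k/\tau_k).
\]
The remaining control in the interval is exerted at the state $r_k$. Its amount is
\[
A_k=\Big(\sup_{u<\Delta\tau_k}\big(X(\tau_k)-X(\tau_k+u)\big)-(Z(\tau_k)-r_k)\Big)^+ ,
\]
and it contributes $\mu^{-1}\E[\ell(r_k)A_k]$. The supremum is independent of $\mathcal F_{\tau_k}$ and has mean $\mu\Delta\tau_k+\E W(\Delta\tau_k)$. By Lemma~\ref{lem:facts}$(iii)$,
\[
\mu\Delta\tau_k-(Z_0(\tau_k)-r_k)\le\E[A_k\mid\mathcal F_{\tau_k}]\le\mu\Delta\tau_k+\E M .
\]
The variables $Z_0(\tau_k)-r_k$ are tight. Hence the nonnegative ratios $\E[A_k\mid\mathcal F_{\tau_k}]/(\mu\Delta\tau_k)$ are bounded and tend to $1$ in probability. By uniform integrability, the interval contributes
\[
\Delta\tau_k\,\E\ell(r_k)+o(\Delta\tau_k/\tau_k)
\]
in total. In particular each interval contributes $O(1)$, which covers the first two intervals and the last, incomplete one. Since $\tau_{k+1}\le c\tau_k$, the sum of $\Delta\tau_k/\tau_k$ over $k\ge1$ with $\tau_{k+1}\le T$ is $O(\log T)$. Summing and using \eqref{eq:RXi} proves the claim.
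\end{proof}

\section{Learning Regret Analysis}\label{sec:5}
We first describe how the stationary cost responds to a change of triplet. We apply this to the empirical triplet for the upper bound, and to a deterministic segment of triplets for the lower bound. The lemmas of this section are proved in Appendix~\ref{app:B}.

\subsection{Local Regularity Property}\label{sec:5.1}
Let $\omega\in\{w,\bar w\}$. Let $\mathcal M_\omega$ be the set of signed measures $m$ on $[0,\infty)$ that consist of an atom at $0$ and a density, with $\|m\|_\omega:=\int\omega\dd|m|<\infty$. This is a commutative Banach algebra under convolution. It contains $\pi$ by Lemma~\ref{lem:facts}$(ii)$. If $m\in\mathcal M_w$ and $g\in\mathcal G$, then dominated convergence shows that $mg\in\mathcal G$ and that $mg$ is continuous wherever $g$ is. Also $|mg|\le c\|m\|_w$ on $I$, with $c$ independent of $m$. In particular $D'\in\mathcal G$, and $D'$ is continuous on $I^\circ$.

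For a second triplet $(\hat\theta,\sigma,\hat\nu)$, put $\beta(u):=\hat\nu((u,\infty))-\bar\nu(u)$ and
\begin{equation}\label{eq:Lambda}
S_\omega:=|\hat\theta-\theta|+\int_0^\infty\omega|\beta|\dd u,\qquad
\Lambda:=\Big(\hat\theta-\theta-\int_0^\infty\beta\dd u\Big)\delta_0+\beta(u)\dd u .
\end{equation}
Hats mark quantities that belong to the second triplet.

\begin{lemma}\label{lem:perturb}
Suppose that $S_\omega\le\mu/(4\|\pi\|_\omega)$. Then $\hat\mu\ge3\mu/4$ and
\begin{equation}\label{eq:series}
\hat\pi=\frac{\hat\mu}\mu\sum_{j\ge0}\Big(\frac{\Lambda*\pi}\mu\Big)^{*j}*\pi,\qquad
\|\hat\pi-\pi\|_\omega\le cS_\omega .
\end{equation}
If also $\hat C(0)<\infty$, then $\hat C$ is locally absolutely continuous, with a derivative given by
\begin{equation}\label{eq:resolvent}
\mu\hat C'=\hat\mu C'+\Lambda\hat\pi C' ,
\end{equation}
and for every $k\ge|r^*|$,
\begin{equation}\label{eq:global}
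\sup_{-k\le r\le0}\big|\hat C(r)-\hat C(r^*)-\ell(r)\big|\le cH(k)S_w .
\end{equation}
\end{lemma}

\subsection{Moment Bounds for the Empirical Triplet}\label{sec:5.2}
Let $\beta_t$, $\Lambda_t$ and $S(t)$ be the quantities $\beta$, $\Lambda$ and $S_w$ for the empirical triplet \eqref{eq:emp}.

\begin{lemma}\label{lem:emp}
For $2<q<q_0$ and $t\ge1$,
\[
\|S(t)\|_{L^q}\le ct^{-1/2},\qquad \E\beta_t(u)^2=\frac{\bar\nu(u)}t,\qquad \E\big[(\Lambda_tD'(r^*))^2\big]=\frac\Sigma t .
\]
Moreover $\int_0^\infty w\,\bar\nu^{1/2}\dd u<\infty$.
\end{lemma}

\subsection{Learning Regret of the EP Algorithm}\label{sec:5.3}
\begin{proposition}[Risk of the plug-in level]\label{prop:learning}
For some $q'>2$ we have $\E(|\hat r(t)-r^*|\wedge1)^{q'}\le ct^{-q'/2}$ for $t\ge1$. Furthermore,
\[
\frac{\Sigma}{2\mu^2J_+}\le\liminf_{t\to\infty}t\,\E\ell(\hat r(t))\le\limsup_{t\to\infty}t\,\E\ell(\hat r(t))\le\frac{\Sigma}{2\mu^2J_-}.
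\]
\end{proposition}

\begin{proof}
Fix $2<q'<q<q_0$. Write $\hat r=\hat r(t)$ and $S=S(t)$, and take $t$ so large that $I\subset[-K(t),0]$. For a small constant $\eta>0$, let $\mathcal E_t:=\{H(K(t))S\le\eta\}$. By Lemma~\ref{lem:emp} and \eqref{eq:K},
\begin{equation}\label{eq:bad}
\PP(\mathcal E_t^c)\le c(\log t)^qt^{-q/2},\qquad
\E[\ell(\hat r);\mathcal E_t^c]\le cH(K(t))\PP(\mathcal E_t^c)=o(1/t).
\end{equation}

On $\mathcal E_t$, Lemma~\ref{lem:perturb} applies with $\omega=w$. We check that $\hat C_t(0)<\infty$. For exponential weights this follows from $\|\hat\pi_t\|_w<\infty$. For polynomial weights, $\hat\pi_t$ has all moments because $\hat\nu_t$ has bounded support.

If $\eta$ is small, \eqref{eq:global} and $\inf_{r\notin I^\circ}\ell(r)>0$ force $\hat r\in I^\circ$ on $\mathcal E_t$. Since $\hat C_t'$ is continuous on $I^\circ$, we have $\hat C_t'(\hat r)=0$. By \eqref{eq:resolvent}, $\hat\mu_tC'(\hat r)=-\Lambda_t\hat\pi_tC'(\hat r)$. Together with \eqref{eq:slope} and \eqref{eq:series}, this gives, on $\mathcal E_t$,
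\begin{equation}\label{eq:lin}
|C'(\hat r)|+|\hat r-r^*|\le cS,\qquad |\mu C'(\hat r)+\Lambda_tD'(\hat r)|\le cS^2 .
\end{equation}
The first inequality, Lemma~\ref{lem:emp} and \eqref{eq:bad} prove the moment bound.

Next we replace $\hat r$ by $r^*$ in $\Lambda_tD'(\hat r)$. For $0<\xi\le1$, put $o_\xi(u):=\sup_{|r-r^*|<\xi}|D'(r+u)-D'(r^*+u)|$. Then $o_\xi\le cw$. As $\xi\to0$, $o_\xi(u)\to0$ for $u=0$ and for almost every $u>0$. By Minkowski's inequality and Lemma~\ref{lem:emp},
\[
\sqrt t\,\Big\|\sup_{|r-r^*|<\xi}|\Lambda_tD'(r)-\Lambda_tD'(r^*)|\Big\|_{L^2}
\le c\,o_\xi(0)+\int_0^\infty o_\xi(u)\,\bar\nu(u)^{1/2}\dd u .
\]
The right side does not depend on $t$, and it tends to $0$ with $\xi$ by dominated convergence. Since $\hat r\to r^*$ in probability, \eqref{eq:lin} shows that
\[
\sqrt t\,\big(\mu C'(\hat r)\one_{\mathcal E_t}+\Lambda_tD'(r^*)\big)\to0\quad\text{in probability}.
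\]
This variable is dominated by $c\sqrt t\,S$, which is bounded in $L^q$. The convergence therefore holds in $L^2$, and Lemma~\ref{lem:emp} gives $t\,\E[C'(\hat r)^2;\mathcal E_t]\to\Sigma/\mu^2$. Now apply \eqref{eq:PL} and \eqref{eq:bad}.
\end{proof}

\subsection{Learning Regret of an Arbitrary Policy}\label{sec:5.4}
Suppose that Assumptions~\ref{ass:h}--\ref{ass:C} hold and $\Sigma>0$. Fix $\varepsilon\in(0,1/2)$. Put
\[
a:=D'(r^*),\qquad \chi(y):=\big(D(r^*+y)-D(r^*)\big)\one_{[1/n,n]}(y),\qquad \dot\theta:=\sigma^2a+\int y\chi(y)\,\nu(\mathrm dy),
\]
where $n$ is so large that $\Sigma_n:=\sigma^2a^2+\int\chi^2\dd\nu>(1-\varepsilon)\Sigma$. A subscript $s$ refers to the triplet $(\theta+s\dot\theta,\sigma,(1+s\chi)\nu)$. For small $|s|$, Girsanov's theorem gives the density of $\PP_s$ with respect to $\PP$ on $\mathcal F_t$:
\[
L_t(s)=\exp\Big(sa\sigma B(t)-\tfrac12s^2a^2\sigma^2t-st\!\int\!\chi\dd\nu\Big)\prod_{u\le t}\big(1+s\chi(\Delta X(u))\big).
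\]
Under $\PP_s$ the score $\partial_s\log L_t(s)$ has mean zero and variance $t\iota_s$, where
\[
\iota_s:=\sigma^2a^2+\int\frac{\chi^2}{1+s\chi}\dd\nu .
\]

\begin{lemma}\label{lem:segment}
There are $\eta>0$ and an interval $I=[r^*-\alpha,r^*+\alpha]\subset(-\infty,0)$ such that the following hold for all sufficiently small $s_0$ and all $|s|\le2s_0$.
\begin{enumerate}[$(i)$]
\item The triplet with index $s$ satisfies Assumptions~\ref{ass:X} and~\ref{ass:C}$(i)$--$(ii)$, with $\E_s\bar w(M)\le c$ and $\mu_s\ge(1-\varepsilon/2)\mu$. Its optimal level $r_s^*$ lies in $I^\circ$, and $\ell_s\ge\eta$ outside $I$.
\item $C_s'$ satisfies \eqref{eq:slope} on $I$ with $J_\pm=(1\pm\varepsilon)J$.
\item For $r\in I$, the function $G(s,r):=\mu C_s'(r)/\mu_s$ is smooth in $s$, with $(1-\varepsilon)\Sigma/\mu\le\partial_sG\le c$.
\item $\iota_s\le(1+\varepsilon)\Sigma$ and $\Sigma_s/\mu_s^2\le(1+\varepsilon)\Sigma/\mu^2$.
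\end{enumerate}
\end{lemma}

\begin{proposition}[Lower bound for all policies]\label{prop:lower}
Put $\kappa_\varepsilon:=\kappa(1-\varepsilon)^6/((1+\varepsilon)(1+2\varepsilon))$. There are $c$ and $t_0$, independent of the policy, with the following property. For every policy there are measurable functions $E_T$ on $[-s_0,s_0]$ such that, for $T'\ge T\ge t_0$,
\begin{gather*}
R_s(x,T)\ge\kappa_\varepsilon\log T-c-c|E_T(s)|,\\
\int_{-s_0}^{s_0}E_T(s)^2\dd s\le c\log T,\qquad |E_{T'}(s)-E_T(s)|\le c\log(T'/T).
\end{gather*}
\end{proposition}

\begin{proof}
We may replace $Y$ by $Y\wedge Y_0$, which is again a policy. We enlarge $t_0\ge2$ as needed, always independently of the policy.

\emph{Step 1: an estimator hidden in the control.} Put $y(t):=(1-\varepsilon)\mu t$. Let $\hat\rho_t:=\rho_{y(t)}$ if $\varsigma_{y(t)}\le t$ and $\rho_{y(t)}\in I$, and let $\hat\rho_t:=r^*$ otherwise. Then $\hat\rho_t$ is $\mathcal F_t$-measurable, takes values in $I$, and is defined without reference to $s$. With $m:=(\Sigma/(\varepsilon\mu^2))^{1/2}$, put
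\[
\Psi_t(s):=(-m)\vee\big(\sqrt t\,G(s,\hat\rho_t)\big)\wedge m,\qquad Q_t(s):=\E_s\Psi_t(s)^2\in[0,m^2].
\]

Fix $T$, and raise $Y(T)$ to $Y_0(T)$ by a final jump. This changes neither $R_s(x,T)$ nor $\hat\rho_t$ for $t<T$. Consider the event
\[
\Omega_t:=\Big\{x+y(t)+\sup_{u\ge t}X(u)<r^*-\alpha\Big\}.
\]
Since $\mu_s\ge(1-\varepsilon/2)\mu$, for $t\ge t_0$ it contains $\{\sup_{u\ge t}|X(u)/u+\mu_s|\le\varepsilon\mu/4\}$. Doob's inequality for the reverse martingale $X(u)/u$ gives $\PP_s(\Omega_t^c)\le c/t$.

Let $t_0\le t<T$ and suppose that $\Omega_t$ occurs. Then $Y(T)\ge-x-X(T)>y(t)$. If $\rho_{y(t)}\in I$, the definition of $\Omega_t$ forces $\varsigma_{y(t)}\le t$, so $\rho_{y(t)}=\hat\rho_t$ and \eqref{eq:PL} applies to $C_s$. If $\rho_{y(t)}\notin I$, then $\ell_s(\rho_{y(t)})\ge\eta$. Since $|\Psi_t|\le m$ and $t_0$ is large, both cases give
\[
\ell_s(\rho_{y(t)})\ge\frac{\mu_s^2}{\mu^2}\,\frac{\Psi_t(s)^2}{2J_+t}.
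\]
Apply Proposition~\ref{prop:identity}$(i)$ under $\PP_s$ and substitute $y=y(t)$. The constant there is uniform in $s$ by Lemma~\ref{lem:segment}$(i)$, and the events $\Omega_t^c$ cost at most $c\int_{t_0}^\infty t^{-2}\dd t$. We obtain
\begin{equation}\label{eq:RQ}
R_s(x,T)\ge\frac{(1-\varepsilon)^2}{2(1+\varepsilon)J}\int_{t_0}^TQ_t(s)\,\frac{\mathrm dt}t-c .
\end{equation}

\emph{Step 2: a truncated van Trees inequality.} Take a smooth symmetric probability density with compact support and finite Fisher information. Rescale it to a density $p_t$ with Fisher information $\varepsilon\Sigma t$. Then $p_t$ is supported in $[-c/\sqrt t,c/\sqrt t]\subset[-s_0,s_0]$ for $t\ge t_0$.

Fix $|s|\le s_0$. Let $\bar\PP$ be the law under which the index $v$ has density $p_t(v-s)$ and the data then follow $\PP_v$. Put $\bar Q:=\bar\E\Psi_t(v)^2=(Q_t*p_t)(s)$. For fixed data, $\Psi_t$ is Lipschitz in $v$, with derivative $\sqrt t\,\partial_vG\,\one_{\{|\Psi_t|<m\}}$ almost everywhere. Integration by parts in $v$ gives
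\[
\bar\E\big[\partial_v\Psi_t(v)\big]=-\bar\E\big[\Psi_t(v)\,\partial_v\log\big(p_t(v-s)L_t(v)\big)\big].
\]
On the left, use Lemma~\ref{lem:segment}$(iii)$ and $\bar\PP(|\Psi_t|=m)\le\bar Q/m^2$. On the right, use the Cauchy--Schwarz inequality. The score of $L_t$ is centered given $v$, so the two Fisher informations add. This yields
\[
\sqrt t\,(1-\varepsilon)\frac\Sigma\mu\Big(1-\frac{\bar Q}{m^2}\Big)\le\big(\bar Q\,(1+2\varepsilon)\Sigma t\big)^{1/2}.
\]
Either $\bar Q\ge\varepsilon m^2=\Sigma/\mu^2$, or $1-\bar Q/m^2\ge1-\varepsilon$. In both cases
\begin{equation}\label{eq:vT}
(Q_t*p_t)(s)\ge\frac{(1-\varepsilon)^4}{1+2\varepsilon}\,\frac\Sigma{\mu^2},\qquad |s|\le s_0,\ t\ge t_0 .
\end{equation}

\emph{Step 3: removing the average.} Put
\[
e_t:=(Q_t-Q_t*p_t)\one_{[-s_0,s_0]},\qquad E_T:=\int_{t_0}^Te_t\,\frac{\mathrm dt}t .
\]
The first assertion follows from \eqref{eq:RQ} and \eqref{eq:vT}. The third follows from $|e_t|\le m^2$.

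For the second, differentiate $Q_t(s)=\E[L_t(s)\Psi_t(s)^2]$. This shows that $Q_t$ is Lipschitz with constant at most $2m\sqrt t\sup|\partial_sG|+m^2\sup_s\sqrt{t\iota_s}\le c\sqrt t$. Hence $e_t$ has total variation at most $c\sqrt t$ on $\R$. For $t\le t'$, the symmetry of $p_{t'}$ gives
\[
\Big|\int e_te_{t'}\dd s\Big|=\Big|\int Q_{t'}\,(e_t-e_t*p_{t'})\dd s\Big|\le m^2\|e_t-e_t*p_{t'}\|_{L^1}\le c\sqrt{t/t'} .
\]
Integrating against $\mathrm dt\,\mathrm dt'/(tt')$ over $t_0\le t\le t'\le T$ gives $\int E_T^2\dd s\le c\log T$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:6}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Assumption~\ref{ass:C}$(iii)$, \eqref{eq:slope} holds with $J_\pm$ arbitrarily close to $J$. Proposition~\ref{prop:learning} gives $t\,\E\ell(\hat r(t))\to\kappa$. It also verifies the moment hypothesis of Proposition~\ref{prop:transient}. With $\tau_k=k^2$,
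\[
R^{\mathrm{EP}}(x,T)=\sum_{k\ge1:\ (k+1)^2\le T}\frac{2k+1}{k^2}\,(\kappa+o(1))+o(\log T)=\kappa\log T+o(\log T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\varepsilon$ so that $\kappa_\varepsilon\ge\kappa-\epsilon$ and $\kappa(1+\varepsilon)/(1-\varepsilon)\le\kappa+\epsilon$. Take the segment of Section~\ref{sec:5.4}.

$(i)$ Let $T_j=e^{j^2}$. Proposition~\ref{prop:lower} gives $\sum_j\int(E_{T_j}/j^2)^2\dd s<\infty$. Hence $E_{T_j}(s)/j^2\to0$ for almost every $s$. For $T_j\le T\le T_{j+1}$ we have $|E_T-E_{T_j}|\le c(2j+1)$. So $E_T(s)=o(\log T)$ for almost every $s$, and $(i)$ follows.

$(ii)$ For every policy and every $T\ge t_0$, some $s\in[-s_0,s_0]$ has $E_T(s)^2\le c\log T/s_0$. At this $s$ we have $R_s(x,T)\ge\kappa_\varepsilon\log T-c\sqrt{\log T}$, with $c$ independent of the policy.

$(iii)$ By Lemma~\ref{lem:segment}, Propositions~\ref{prop:transient} and~\ref{prop:learning} apply under $\PP_s$ with $J_-=(1-\varepsilon)J$. As in the preceding proof, the upper limit is at most $\Sigma_s/(2\mu_s^2J_-)\le\kappa(1+\varepsilon)/(1-\varepsilon)$.
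\end{proof}

The Brownian case needs two calculations, which are carried out in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:BM}
The hypotheses of Theorem~\ref{thm:BM} imply Assumptions~\ref{ass:h}--\ref{ass:C}, with $J=\gamma|h'(r^*)|$. The function $r$ is continuously differentiable on $(b,\infty)$, and $r'(\gamma)=D'(r^*)/(\gamma J)>0$.
\end{lemma}

\begin{lemma}\label{lem:AU}
For AU or AU-FH, let $\bar U_k$ be the average computed at time $\tau_k=2^k-1$, and let $n_k$ be the length of its window. Then
\[
n_k\,\E(\bar U_k-1/\gamma)^2\to\frac{8}{\sigma^2\gamma^4},\qquad \E(\bar U_k-1/\gamma)^4\le\frac c{n_k^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
$(i)$ Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:BM}. Since $\mu=\gamma\sigma^2/2$,
\[
\kappa=\frac{\sigma^2(\gamma Jr'(\gamma))^2}{2\mu^2J}=\frac{2Jr'(\gamma)^2}{\sigma^2}.
\]

$(ii)$ Here $\dot\theta=\sigma^2D'(r^*)>0$, so the segment in Theorem~\ref{thm:lower} is an interval of drifts around $\theta$, with $\sigma$ fixed. The function $\kappa(\cdot,\sigma)$ is continuous. Thus every $\theta<-b\sigma^2/2$ has a neighborhood in which almost every $\theta'$ satisfies $\liminf R/\log T\ge\kappa(\theta',\sigma)-2\epsilon$. Countably many such neighborhoods cover the half-line. Let $\epsilon\to0$ along a sequence.

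$(iii)$ The map $\varphi(u):=r(u^{-1}\vee\underline\gamma)$ takes values in $[r(\underline\gamma),0)$. Since $\underline\gamma<\gamma$, it is differentiable at $1/\gamma$, with derivative $-\gamma^2r'(\gamma)$. Hence $|\varphi(u)-r^*|\le c|u-1/\gamma|$ for all $u>0$, and
\[
\ell(\varphi(u))=\big(\tfrac12J\gamma^4r'(\gamma)^2+o(1)\big)(u-1/\gamma)^2\qquad\text{as }u\to1/\gamma .
\]
The levels are $r_k=\varphi(\bar U_k)$. By Lemma~\ref{lem:AU}, Proposition~\ref{prop:transient} applies with $q=4$, and
\[
n_k\,\E\ell(r_k)\to\frac{4Jr'(\gamma)^2}{\sigma^2}=2\kappa .
\]
We have $\Delta\tau_k=2^k$, while $n_k=2^{k-1}$ for AU and $n_k=2^k-1$ for AU-FH. So $\Delta\tau_k\E\ell(r_k)$ tends to $4\kappa$ and $2\kappa$, respectively. There are $\log T/\log2+O(1)$ intervals up to time $T$.
\end{proof}

\section{Examples}\label{sec:7}
\subsection{Brownian Input}
For $h(z)=|z|$ we have $r(\gamma)=-(\log2)/\gamma$, and for $h(z)=z^2$ we have $r(\gamma)=-1/\gamma$. The table gives $\kappa$ and the limits of $R(x,T)/\log T$ from Theorem~\ref{thm:BM} at $\theta=-1$ and $\sigma=1$, the parameters used by \citet{PYY}. The entries are evaluations of the formulas, not simulation results.
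\begin{center}
\begin{tabular}{lcccc}
\toprule
$h(z)$ & $\kappa$ & EP (optimal) & AU-FH & AU\\
\midrule
$|z|$ & $2(\log2)^2/(\sigma^2\gamma^3)$ & $0.120$ & $0.347$ & $0.693$\\
$z^2$ & $4/(\sigma^2\gamma^4)$ & $0.250$ & $0.721$ & $1.443$\\
\bottomrule
\end{tabular}
\end{center}
The proof of Theorem~\ref{thm:BM}$(iii)$ locates the losses. Estimating $\gamma$ from the time average of the state costs a factor $2$. Updating only when time doubles costs a factor $1/\log2$. AU loses a further factor $2$ by discarding the earlier half of its data.

\subsection{Input with Jumps}
Let $h(z)=z^2$, and take polynomial weights with $p=1$. Put $m_2=\sigma^2+\int y^2\dd\nu>0$ and $m_j=\int y^j\dd\nu$ for $j=3,4$. Then $C(r)=(r+\E M)^2+\operatorname{Var}M$ with $\E M=m_2/(2\mu)$, so Assumption~\ref{ass:C} holds. Since $D(r^*+y)-D(r^*)=y^2+ym_2/\mu$,
\[
\kappa=\frac1{4\mu^2}\Big(m_4+\frac{2m_2m_3}\mu+\frac{m_2^3}{\mu^2}\Big).
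\]

Let $h(z)=c_+z^++c_-z^-$ with $c_\pm>0$, and take $p=0$. Assumption~\ref{ass:X}$(ii)$ asks only for a moment of some order greater than two. We have $C'(r)=c_+-(c_++c_-)F(-r)$. Assumption~\ref{ass:C} holds if $F(u^*)=c_+/(c_++c_-)$ at a point $u^*>0$ near which $F$ has a continuous positive density. In that case $r^*=-u^*$ and $J=(c_++c_-)F'(u^*)$. This covers $M/G/1$ make-to-stock systems with an unknown, possibly heavy-tailed, distribution of order sizes.

\section{Concluding Remarks}\label{sec:8}
The cost of learning a reflection level is $\kappa\log T$ to first order. One algorithm attains it throughout a nonparametric class of inputs. When the input is Brownian, this algorithm matches the lower bound for policies that are told so and are also told $\sigma$.

Several questions remain. Our results are asymptotic and are not uniform as $\mu\to0$, so a finite-time theory in heavy traffic would be of interest. Observation is continuous, as in \citet{PYY}; with a fixed sampling interval the volatility and the jumps are no longer seen exactly, and the constant may change. Finally, Proposition~\ref{prop:identity} uses the absence of negative jumps and the one-sidedness of the control. Product returns or two-sided control would require a different decomposition.

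\begin{thebibliography}{99}\small
\bibitem[Ankirchner et~al.(2024)]{ACKLP} S.~Ankirchner, S.~Christensen, J.~Kallsen, P.~Le Borne, and S.~Perko. Learning to steer with Brownian noise. arXiv:2410.03221, 2024.
\bibitem[Bertoin(1996)]{Ber} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem[Besbes and Muharremoglu(2013)]{BM} O.~Besbes and A.~Muharremoglu. On implications of demand censoring in the newsvendor problem. \emph{Management Science}, 59:1407--1424, 2013.
\bibitem[Cao et~al.(2024)]{CSST} J.~Cao, D.~\v{S}i\v{s}ka, L.~Szpruch, and T.~Treetanthiploet. Logarithmic regret in the ergodic Avellaneda--Stoikov market making model. arXiv:2409.02025, 2024.
\bibitem[Christensen et~al.(2024)]{CST} S.~Christensen, C.~Strauch, and L.~Trottner. Learning to reflect: A unifying approach for data-driven stochastic control strategies. \emph{Bernoulli}, 30, 2024. arXiv:2104.11496.
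\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Gr\"ubel and Pitts(1993)]{GP} R.~Gr\"ubel and S.~M. Pitts. Nonparametric estimation in renewal theory I: The empirical renewal function. \emph{Annals of Statistics}, 21:1431--1451, 1993.
\bibitem[Irie and Shimizu(2024)]{IS} H.~Irie and Y.~Shimizu. Approximation and estimation of scale functions for spectrally negative L\'evy processes. arXiv:2402.13599, 2024.
\bibitem[Karatzas and Shreve(1984)]{KS} I.~Karatzas and S.~E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM Journal on Control and Optimization}, 22:856--877, 1984.
\bibitem[Kella and Boxma(2012)]{KB} O.~Kella and O.~Boxma. Useful martingales for stochastic storage processes with L\'evy-type input. arXiv:1210.2209, 2012.
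\bibitem[Kella and Whitt(1992)]{KW} O.~Kella and W.~Whitt. Useful martingales for stochastic storage processes with L\'evy input. \emph{Journal of Applied Probability}, 29:396--403, 1992.
\bibitem[Kyprianou(2014)]{Kyp} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Springer, second edition, 2014.
\bibitem[Lee(2026)]{Lee} K.~Lee. From statistical risk to trading regret under transaction costs. arXiv:2612.17402, 2026.
\bibitem[Pang et~al.(2026)]{PYY} G.~Pang, D.~Yao, and H.~Yin. Data-driven Brownian reflection control. arXiv:2609.03870, 2026.
\bibitem[Pitts(1994)]{Pitts} S.~M. Pitts. Nonparametric estimation of the stationary waiting time distribution function for the $GI/G/1$ queue. \emph{Annals of Statistics}, 22:1428--1446, 1994.
\bibitem[Rissanen(1984)]{Ris} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 30:629--636, 1984.
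\bibitem[Yang et~al.(2020)]{YYY} J.~Yang, D.~D. Yao, and H.-Q. Ye. On the optimality of reflection control. \emph{Operations Research}, 68:1668--1677, 2020.
\end{thebibliography}

\appendix
\section{Proof in Section~\ref{sec:3}}\label{app:A}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
We have $Z_0(t)=\max\{x+X(t),W(t)\}\le x^++W(t)$. The first bound follows from Lemma~\ref{lem:facts}$(iii)$ and submultiplicativity.

Write $X=X_1+X_2$, where $X_2$ is the sum of the jumps larger than $1$. Then
\[
\sup_{t\le T}Z_0(t)\le x^++2\sup_{t\le T}|X_1(t)|+X_2(T).
\]
The two random terms are independent. The first has all exponential moments, because $X_1$ has bounded jumps. For the second, submultiplicativity gives $\E\bar w(X_2(T))^2\le\exp(T\int_1^\infty\bar w^2\dd\nu)<\infty$. This proves the second bound.

For $z\ge-k$ and $u\ge0$ we have $h(z+u)\le h(-k)+c\bar w(z)\bar w(u)$. Hence $\ell(z)\le h(-k)+c\bar w(z)\E\bar w(M)$. Since $Z_{-k}\ge-k$ and $0\le Z_0-Z_{-k}\le k$,
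\[
0\le V(Z_0(T))-V(Z_{-k}(T))\le\frac k\mu\Big(h(-k)+c\,\bar w(Z_0(T))\,\E\bar w(M)\Big).
\]
Take expectations and use the first bound.
\end{proof}

\section{Proofs in Section~\ref{sec:5}}\label{app:B}
\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
We have $|\hat\mu-\mu|\le S_\omega\le\mu/4$ and $\|\Lambda\|_\omega\le2S_\omega$. Thus $\|\Lambda*\pi/\mu\|_\omega\le1/2$, and the series in \eqref{eq:series} converges in $\mathcal M_\omega$. The Laplace transform of $\Lambda$ is $(\mu+\phi)-(\hat\mu+\hat\phi)$. The right side of the identity in \eqref{eq:series} therefore has transform
\[
\frac{\hat\mu}\mu\cdot\frac{\mu+\phi}{\hat\mu+\hat\phi}\cdot\frac\mu{\mu+\phi}=\frac{\hat\mu}{\hat\mu+\hat\phi},
\]
which is the transform of $\hat\pi$. The norm bound follows by summing the series.

The series also gives $\mu\hat\pi=(\hat\mu\delta_0+\Lambda*\hat\pi)*\pi$. For fixed $r_1<r_2$, the function $u\mapsto h(r_2+u)-h(r_1+u)$ is $O(w(u))$ by Assumption~\ref{ass:h}. Integrate it against both sides. By Fubini's theorem,
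\[
\mu\big(\hat C(r_2)-\hat C(r_1)\big)=\int_{r_1}^{r_2}\big(\hat\mu C'+\Lambda\hat\pi C'\big)(r)\dd r ,
\]
which is \eqref{eq:resolvent}.

For $u\ge0$, the variation of $h$ on $[u-k,u]$ is at most $h(-k)+c(1+k)w(u)$. Hence $|h(r+u)-h(r^*+u)|\le cH(k)w(u)$ for $r\in[-k,0]$. Integrating against $\hat\pi-\pi$ gives \eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
The variable $t\beta_t(u)=\widetilde N([0,t]\times(u,\infty))$ is a centered Poisson variable with parameter $t\bar\nu(u)$. This gives its variance. For $t\ge1$, Rosenthal's inequality gives
\[
\|\beta_t(u)\|_{L^q}\le ct^{-1/2}\big(\bar\nu(u)^{1/2}+\bar\nu(u)^{1/q}\big),\qquad \|\hat\theta_t-\theta\|_{L^q}\le ct^{-1/2}.
\]
The function $w(\bar\nu^{1/2}+\bar\nu^{1/q})$ is integrable on $(0,1)$ by Assumption~\ref{ass:X}$(i)$. On $[1,\infty)$ we have $\bar\nu\le c\bar w^{-q_0}$, so it is at most $cw\bar w^{-q_0/q}$. This is integrable for both pairs of weights, since $q_0/q>1$. Minkowski's inequality now bounds $\|S(t)\|_{L^q}$.

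By \eqref{eq:Lambda},
\[
t\Lambda_tD'(r^*)=D'(r^*)\big(X(t)-\theta t\big)+\int_0^\infty\big(D'(r^*+u)-D'(r^*)\big)\,\widetilde N([0,t]\times(u,\infty))\dd u .
\]
The stochastic Fubini theorem applies because $\int w\bar\nu^{1/2}\dd u<\infty$. It turns the last term into the integral of $D(r^*+y)-D(r^*)-yD'(r^*)$ against $\widetilde N$. Hence
\[
t\Lambda_tD'(r^*)=\sigma D'(r^*)B(t)+\int_0^t\!\!\int_0^\infty\big(D(r^*+y)-D(r^*)\big)\widetilde N(\mathrm du,\mathrm dy).
\]
This variable has second moment $t\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
For the triplet with index $s$, the measure in \eqref{eq:Lambda} is $s\dot\Lambda$, where
\[
\dot\Lambda=\sigma^2a\,\delta_0+\dot\beta(u)\dd u,\qquad \dot\beta(u):=\int_{(u,\infty)}\chi\dd\nu,\quad u\ge0 .
\]
The function $\dot\beta$ has compact support and bounded variation. For small $|s|$, Lemma~\ref{lem:perturb} with $\omega=\bar w$ gives
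\begin{equation}\label{eq:seg}
\|\pi_s-\pi\|_{\bar w}\le c|s|,\qquad \mu C_s'=\mu_sC'+s\dot\Lambda\pi_sC' .
\end{equation}
Together with $\nu_s\le2\nu$, this verifies Assumptions~\ref{ass:X} and~\ref{ass:C}$(i)$ and the bound on $\E_s\bar w(M)$. Clearly $\mu_s\to\mu$.

\emph{Proof of $(iii)$.} By \eqref{eq:series} and \eqref{eq:seg},
\[
G(s,r)=\sum_{j\ge0}(s/\mu)^j\,(\dot\Lambda*\pi)^{*j}C'(r).
\]
The $j$-th coefficient is bounded by $c^{j+1}$, uniformly for $r$ near $r^*$. So $\partial_sG=\dot\Lambda D'(r)/\mu+O(s)$. The function $\dot\Lambda D'$ is continuous at $r^*$, and by Fubini's theorem
\[
\dot\Lambda D'(r^*)=\sigma^2a^2+\int\chi(y)\big(D(r^*+y)-D(r^*)\big)\nu(\mathrm dy)=\Sigma_n>(1-\varepsilon)\Sigma .
\]
Thus $(iii)$ holds once $\alpha$ and $s_0$ are small.

\emph{Proof of $(ii)$.} Fix $\alpha_0>0$ such that $C'$ is continuously differentiable on $[r^*-2\alpha_0,r^*+2\alpha_0]\subset(-\infty,0)$. Put $I_0=[r^*-\alpha_0,r^*+\alpha_0]$. We claim that $\dot\Lambda\pi_sC'$ is Lipschitz on $I_0$, uniformly for small $|s|$. Given the claim, choose $\alpha\le\alpha_0$ with $|C''-J|\le\varepsilon J/2$ on $I$. Then $(ii)$ follows from \eqref{eq:seg} for small $s_0$.

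Let $g\in\mathcal G$. Let $\psi$ be right-continuous, of bounded variation and zero on $(-\infty,0)$, with $\int w|\psi|\dd u<\infty$. For $r_1<r_2$ in $I_0$, the substitution $z=r_i+u$ and Fubini's theorem give
\begin{equation}\label{eq:BV}
\Big|\int\big(g(r_2+u)-g(r_1+u)\big)\psi(u)\dd u\Big|
\le\int\!\!\int_{u+r_1}^{u+r_2}|g(z)|\dd z\,|\mathrm d\psi|(u)\le c_g(r_2-r_1)\int w\,|\mathrm d\psi| ,
\end{equation}
where $c_g=\sup_{z\ge r^*-\alpha_0}|g(z)|/w(z)$. Taking $g=\pi_sC'$ and $\psi=\dot\beta$ handles the density part of $\dot\Lambda$.

For the atom, we must show that $\pi_sC'$ is uniformly Lipschitz on $I_0$. The restriction of $\pi_s$ to $[0,\alpha_0)$ contributes a Lipschitz function, by the choice of $\alpha_0$. By Lemma~\ref{lem:facts}$(ii)$, the rest of $\pi_s$ has density $\psi=F_s\lambda_s\one_{[\alpha_0,\infty)}$. The function $\lambda_s$ decreases to $0$, and $w'\le cw$. Hence
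\begin{align*}
\int w\,|\mathrm d\psi|&\le\lambda_s(\alpha_0)\big(w(\alpha_0)+\|\pi_s\|_w\big)+\int_{(\alpha_0,\infty)}w\,|\mathrm d\lambda_s|,\\
\int_{(\alpha_0,\infty)}w\,|\mathrm d\lambda_s|&=w(\alpha_0)\lambda_s(\alpha_0)+\int_{\alpha_0}^\infty w'\lambda_s\dd u
\le w(\alpha_0)\lambda_s(\alpha_0)+\frac{c\|\pi_s\|_w}{F_s(\alpha_0)} .
\end{align*}
Monotonicity also gives $\lambda_s(\alpha_0)\le(2/\alpha_0)\log(1/F_s(\alpha_0/2))$. Since $F_s(\alpha_0/2)\to F(\alpha_0/2)>0$, these bounds are uniform for small $|s|$. Now \eqref{eq:BV} with $g=C'$ proves the claim.

\emph{Proof of $(i)$.} Choose $k>|r^*|+\alpha$ with $h(-k/2)F(k/2)>C^*$. For $r\le-k$ we have $C_s(r)\ge h(-k/2)F_s(k/2)$. For $r\ge0$ we have $C_s(r)\ge C_s(0)$. On $[-k,0]$, $C_s\to C$ uniformly by \eqref{eq:seg}. So there is $\eta>0$ such that $C_s\ge C_s(r^*)+\eta$ outside $I^\circ$ for small $|s|$. By $(ii)$, $C_s$ is strictly convex on $I$. It therefore has a unique minimizer $r_s^*\in I^\circ$, and $C_s(r_s^*)\le C_s(r^*)<h(-\infty)$.

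\emph{Proof of $(iv)$.} We have $\iota_s\to\Sigma_n\le\Sigma$. Since $C_s'(r^*)\to0$, part $(ii)$ gives $r_s^*\to r^*$. By \eqref{eq:seg}, $|D_s'-D'|\le c|s|w$ on $[r^*-\alpha,\infty)$. Hence $D_s'(r_s^*)\to D'(r^*)$, and $D_s(r_s^*+y)-D_s(r_s^*)\to D(r^*+y)-D(r^*)$ for each $y$. These differences are bounded by $c(y\wedge1)\bar w(y)\in L^2(\nu)$. Dominated convergence gives $\Sigma_s\to\Sigma$.
\end{proof}

\section{Proofs in Section~\ref{sec:6}}\label{app:C}
\begin{proof}[Proof of Lemma~\ref{lem:BM}]
Use the exponential weights. Assumptions~\ref{ass:h} and~\ref{ass:X} hold because $M$ is exponential with rate $\gamma>b$. Differentiating the defining integrals gives $C'=\gamma(C-h)\in\mathcal G$ and $D'=\gamma(D-C)$.

We locate the minimizer as in \citet{PYY}. On $[0,\infty)$ we have $C>h$, so $C'>0$. On $(-\infty,0)$,
\[
\big(e^{-\gamma r}C'(r)\big)'=-\gamma e^{-\gamma r}h'(r)>0 .
\]
Since $C(-\infty)=\infty$, it follows that $C'$ has exactly one zero $r^*<0$, and that $C'>0$ on $(r^*,\infty)$. Also $C''(r^*)=-\gamma h'(r^*)>0$. This verifies Assumption~\ref{ass:C}, and it shows that $D'(r^*)=\E C'(r^*+M)>0$.

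Finally, $r(\gamma)$ solves $C-h=0$. The left side is continuously differentiable in $(\gamma,r)\in(b,\infty)\times(-\infty,0)$. Its derivative in $r$ at $r^*$ is $J/\gamma$. Its derivative in $\gamma$ is
\[
\int_0^\infty h(r+u)(1-\gamma u)e^{-\gamma u}\dd u=\frac{C(r)-D(r)}\gamma=-\frac{D'(r)}{\gamma^2}.
\]
The implicit function theorem gives the formula for $r'(\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:AU}]
On $[\tau_i,\tau_{i+1})$ put $U=Z-r_i$. We have $0\le U\le Z_0+|r(\underline\gamma)|$, so every moment of $U(t)$ is bounded uniformly in $t$. Within the interval, control is exerted only when $U=0$. It\^o's formula for $U^2$ gives
\begin{equation}\label{eq:U2}
\int_{\tau_i}^{\tau_{i+1}}\Big(U-\frac1\gamma\Big)\dd t=\frac\sigma\mu\int_{\tau_i}^{\tau_{i+1}}U\dd B-\frac{U(\tau_{i+1}-)^2-U(\tau_i)^2}{2\mu}.
\end{equation}
In particular $\E\int_{\tau_i}^{\tau_{i+1}}U\dd t=\Delta\tau_i/\gamma+O(1)$. It\^o's formula for $U^3$ then gives
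\[
\E\int_{\tau_i}^{\tau_{i+1}}U^2\dd t=\frac{\sigma^2}\mu\,\E\int_{\tau_i}^{\tau_{i+1}}U\dd t+O(1)=\frac{2\Delta\tau_i}{\gamma^2}+O(1).
\]
The window for $\bar U_k$ consists of at most $k$ intervals. Summing \eqref{eq:U2} over them, we find that $n_k(\bar U_k-1/\gamma)$ is a stochastic integral plus a remainder whose $L^4$ norm is $O(k)=o(\sqrt{n_k})$. The stochastic integral has variance
\[
\frac{\sigma^2}{\mu^2}\cdot\frac{2n_k}{\gamma^2}+O(k)=\frac{8n_k}{\sigma^2\gamma^4}+O(k).
\]
Its fourth moment is $O(n_k^2)$ by the Burkholder--Davis--Gundy inequality. Both assertions follow.
\end{proof}

\end{document}
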